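# Covariance Estimation from Partial Samples of a Vector Autoregression: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study estimation of the covariance matrices of a stable vector autoregressive (VAR) process whose entries are sampled at random and observed in noise. We determine the minimax operator-norm error at lags zero and one, jointly in the dimension, horizon, sampling probability, stability margin, noise level and confidence. The upper and lower bounds agree up to absolute constants whenever the memory of the process is at most exponential in the dimension. The rate has a regime in which the error decays as the inverse cube root of the horizon. It also shows that temporal dependence can reduce the cost of sampling with probability ρ from ρ⁻² to ρ⁻¹. The optimal estimator regresses the state on the principal components of its past, and it can succeed where the usual reweighted sample covariance is inconsistent. We also sharpen the known bound for the reweighted estimator under arbitrary bounded multiplicative noise.**

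***Index Terms*—system identification, covariance estimation, autoregressive processes, missing data, minimax rates**

## I. Introduction

Many methods for identifying a linear system start from estimates of its covariance matrices. When sensors report only occasionally, two given sensors rarely report together. An estimator built on simultaneous reports then has only ρ²T useful samples, where ρ is the reporting probability and T is the horizon. If the system has long memory, however, reports made at different times also carry information about the covariance. The difficulty is that this information passes through the unknown dynamics.

We quantify how much of it can be recovered for the VAR process

$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\rm iid}{\sim}\mathcal N(0,Q_w),\qquad x_t\in\mathbf R^n. \tag{1}$$

We assume $\|A\|_2\le 1-1/\tau$ and $\|Q_w\|_2\le q$. The covariance of the additive observation noise has norm at most $\nu$. The target is $\Sigma^k=\mathbb E[x_tx_{t+k}^\intercal]$.

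### A. Contribution

For independent sampling, the main theorem of Rao, Kipnis, Javidi, Eldar and Goldsmith [1] bounds the operator-norm error of a reweighted sample covariance, to first order, by a multiple of

$$\frac{q\tau^2+\nu}{\rho}\sqrt{\frac{n\log(n/\delta)}{T}} \tag{2}$$

with probability $1-\delta$. We show that the minimax error is governed by

$$R(d)=\min\left\{q\tau,\;\; q\tau^{3/2}\sqrt{\frac dT}+\min\left[s\sqrt{\frac dT},\ \Big(\frac{qs^2d}{T}\Big)^{1/3}\right]\right\},\qquad s=\frac{\nu+q\min(\tau,1/\rho)}{\rho}. \tag{3}$$

Theorem 1 attains $R(d)$ with $d=n+\log(\tau/\delta)$. Theorem 2 shows that no estimator improves on $R(d)$ with $d=n+\log(1/\delta)$.

For example, take $\nu=0$ and $\tau=1/\rho$, and ask for an error that is a small fraction of $q\tau$. The bound (2) requires $T\gtrsim n\log n/\rho^4$, whereas the optimal horizon is $T\asymp n/\rho$ when $\log\tau\le n$.

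Theorem 3 treats the estimator of [1] under general multiplicative noise. It improves the bound of [1] in both the entrywise and the operator norm.

### B. Related Work

Rao, Javidi, Eldar and Goldsmith extended [1] to structured covariances [2]. They also gave lower bounds and order-optimal estimators for compressive measurements [3]. Sparse transition matrices are treated by Jalali and Willett [4] and by Dalle and De Castro [5]. Convex constraints are treated by Ruwanpathirana, Tyagi and Wang [6].

For independent sampling, the bounds of [5] match in ρ and T. Their upper bound carries a factor $\tau^2$ and their lower bound a factor $\tau^{-3/2}$. To our knowledge, no earlier work determines the joint dependence on τ and ρ for covariance estimation, or finds a cube-root regime.

For independent data, Lounici [7] and Abdalla [8] established the rate $\rho^{-1}\|\Sigma^0\|_2\sqrt{r/T}$, where $r$ is the effective rank. In the worst case $r=n$, this is (3) with bounded τ and $\nu=0$.

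Our estimator borrows several ideas:

- Hayashi and Yoshida [9] used non-simultaneous observations to estimate the covariance of diffusions.
- Regression on a reduced past is the basis of subspace identification [10]. Principal component regression with corrupted covariates is analyzed in [11].
- The correction (5) is augmented inverse probability weighting [12].
- Products of two independent measurements of one state appear in [3]. Splitting Gaussian noise by randomization appears in [13].
- The matrix median follows Lugosi and Mendelson [14].

Section II describes the model, and Section III gives the algorithm and results. Section IV contains the proofs, and Section V gives examples.

## II. Problem Description

Let $\tau\ge1$ and $q>0$. Let $\mathcal M$ be the class of stationary processes (1) with $\|A\|_2\le1-1/\tau$ and $\|Q_w\|_2\le q$. The matrix $A$ need not be normal, and $Q_w$ may be singular. In this class

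$$\Sigma^k=\Sigma^0(A^\intercal)^k,\qquad \|\Sigma^k\|_2\le q\tau(1-1/\tau)^k. \tag{4}$$

For $t=1,\dots,T$ we observe

$$z_t=P_t(x_t+v_t),\qquad P_t=\operatorname{diag}(p_t),\qquad v_t\overset{\rm iid}{\sim}\mathcal N(0,Q_v).$$

The matrix $Q_v$ is known and satisfies $\|Q_v\|_2\le\nu$. The $p_t$ are iid, and the sequences $x,v,p$ are independent. We consider two observation models.

(i) **Independent sampling.** The $p_{t,i}$ are observed, independent Bernoulli variables with known means $\rho_i\ge\rho>0$.

(ii) **Multiplicative noise.** The vector $p_t$ has an arbitrary law on $[0,1]^n$ and need not be observed. The matrix $\theta(k)=\mathbb E[p_tp_{t+k}^\intercal]$ is known, and its smallest entry is $\theta_*>0$. Any bounded non-negative multiplier reduces to this case by scaling.

Throughout, $0<\delta\le1/4$. The letters $C,c$ and the symbols $\lesssim,\asymp$ refer to absolute constants. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $\|\cdot\|_2$.

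## III. Algorithm and Results

### A. Estimation Algorithm

The algorithm is for model (i) and a fixed lag $k\ge0$. Rescale the data so that $q=1$. The numbers $C_1,C_2,C_3\ge1$ are sufficiently large absolute constants.

**Blocks.** Let $m$ be the least odd integer above $C_1(n+\log(\tau/\delta))$, and let $L=\lfloor T/(10m)\rfloor$. If $L<4\tau$ or $k>L/2$, output zero. Otherwise put

$$\alpha=L^{-1/2},\qquad \varepsilon=\tau^{3/2}\alpha .$$

Cut the first $10mL$ times into five consecutive segments. Each segment consists of $m$ consecutive blocks $I_b$ of length $2L$.

**Two copies.** Since $1-(1-\rho/2)^2\le\rho_i$, we can thin the mask into two independent Bernoulli$(\rho/2)$ masks $P_t^+,P_t^-\le P_t$. Simulate $v_t'\sim\mathcal N(0,Q_v)$ and set

$$z_t^\pm=P_t^\pm(z_t\pm v_t')=P_t^\pm(x_t+v_t^\pm).$$

The noises $v_t^\pm=v_t\pm v_t'$ are independent, with law $\mathcal N(0,2Q_v)$.

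**Proxies.** From each copy form

$$y_t^\pm=\hat x_t^\pm+\frac2\rho\big(z_t^\pm-P_t^\pm\hat x_t^\pm\big). \tag{5}$$

*Raw* proxies use $\hat x_t^\pm=0$. Proxies *filtered* by $K\in\mathbf R^{n\times nh}$ use $\hat x^\pm_t=0$ at the first $h$ times of each block, and $\hat x_t^\pm=K[y^\pm_{t-1};\dots;y^\pm_{t-h}]$ at the other times. With $I_b'$ the first half of $I_b$, define

$$Y_{b,l}=\frac1L\sum_{t\in I_b'}y_t^+(y_{t+l}^-)^\intercal .$$

**Matrix median.** Given one matrix $\Theta_b$ for each block of a segment, let $\operatorname{Med}(\Theta_b)$ be a matrix $\Theta$ that minimizes

$$\max_{a,u}\big|a^\intercal\Theta u-\operatorname{median}_b\,a^\intercal\Theta_bu\big|.$$

Here $a$ and $u$ range over fixed 1/4-nets of the unit spheres, of minimum size.

**Regression with window $h$.** This routine uses two segments.

1. On the first segment, for each $\omega\in\{\pi j/h:0\le j<2h\}$, apply Med to the real and imaginary parts of $\frac12Y_{b,0}+\sum_{l=1}^{h-1}e^{\mathrm il\omega}Y_{b,l}$. Call the result $\tilde F(\omega)$. Set $\tilde\Gamma=\tilde\Lambda+\tilde\Lambda^\intercal$, where $\tilde\Lambda$ has blocks
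$$\tilde\Lambda_{jj'}=\operatorname{Re}\frac1{2h}\sum_\omega e^{-\mathrm i(j-j')\omega}\tilde F(\omega),\qquad 1\le j,j'\le h.$$
2. Let the columns of $U$ be orthonormal eigenvectors of $\tilde\Gamma$ for all its eigenvalues above $2h^2$. Set $\Phi=U(U^\intercal\tilde\Gamma U)^{-1}U^\intercal$. Empty matrix products are zero.
3. On the second segment compute $\tilde B_l=U\operatorname{Med}\big(U^\intercal[Y_{b,l+1};\dots;Y_{b,l+h}]\big)$ for $l\in\{0,k\}$.
4. Return the filter $K=\tilde B_0^\intercal\Phi$ and the estimate $K\tilde B_k$.

**The estimator.** Define $h(S)=\lceil C_2\max\{\varepsilon,(S\alpha)^{2/3}\}\rceil$ and

$$S_0=\frac{C_3(\tau+\nu)}\rho,\qquad h_1=\max\{h(S_0),\lceil36/\rho\rceil\},\qquad S_1=\frac{C_3(\min(h_1,\tau)+\nu)}\rho .$$

*Stage 1.* If $h_1\le\tau$, run the regression with window $h_1$ on the raw proxies of segments 1 and 2. Use its filter to form the proxies of segments 4 and 5. If $h_1>\tau$, use raw proxies there. Segment 3 is discarded.

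*Stage 2.* If $S_1\alpha\le1$, output $\operatorname{Med}(Y_{b,k})$ from segment 4. If $S_1\alpha>1$ and $h(S_1)\le\tau$, output the regression estimate with window $h(S_1)$ from segments 4 and 5. Otherwise output zero.

We denote the output by $\tilde\Sigma^k$.

**Remark 1.** *The estimator uses the bounds τ and q. As defined, Med is a linear program of size exponential in n. Our claims about this estimator concern statistical accuracy only.*

### B. Key Results

**Theorem 1.** *In model (i), for every process in $\mathcal M$, every $T\ge1$ and every fixed $k\ge0$, with probability at least $1-\delta$,*

$$\|\tilde\Sigma^k-\Sigma^k\|_2\le C\,R\big(n+\log(\tau/\delta)\big).$$

There is no burn-in condition and no omitted remainder.

**Theorem 2.** *Consider model (i) with $\rho_i=\rho$ and $Q_v=\nu I$. Let $n\ge6$, $\tau\ge2$, $T\ge1$ and $k\in\{0,1\}$. For every estimator $\check\Sigma$ there is a process in $\mathcal M$ for which, with probability greater than δ,*

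$$\|\check\Sigma-\Sigma^k\|_2\ge c\,R\big(n+\log(1/\delta)\big).$$

The two theorems match up to absolute constants whenever $\tau\le e^n/\delta$. For larger τ they differ by at most a further factor $\sqrt{1+(\log\tau)/n}$. The lags 0 and 1 are the ones that enter the Yule–Walker equation.

**Corollary 1.** *In the setting of Theorem 2, let $\nu=0$ and $\log(\tau/\delta)\le n$. Fix a sufficiently small constant $\kappa>0$. The horizon that is necessary and sufficient for error $\kappa q\tau$ is*

$$T\asymp n\Big(\tau+\frac1{\rho^2\tau}\Big).$$

Indeed, by (3) the required horizon has order $n(\tau+s^2/(q^2\tau^3))$, which is of the stated order. It is smallest at $\tau\asymp1/\rho$.

The last result concerns the estimator of [1]. With $N=T-k\ge1$, this is

$$\hat\Sigma^k_{ij}=\frac1{N\theta(k)_{ij}}\sum_{t=1}^Nz_{t,i}z_{t+k,j}-(Q_v)_{ij}\mathbf 1(k=0).$$

**Theorem 3.** *In model (ii), define*

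$$\gamma(d)=\Big(q\tau^{3/2}+\frac{q\tau+\nu}{\sqrt{\theta_*}}\Big)\sqrt{\frac dN}+\frac{(q\tau^2+\nu)\,d}{N\theta_*}.$$

*For every process in $\mathcal M$, with probability at least $1-\delta$,*

$$\|\hat\Sigma^k-\Sigma^k\|_{\max}\le C\gamma\big(\log(2n/\delta)\big),\qquad \|\hat\Sigma^k-\Sigma^k\|_2\le C\gamma\big(n\log(2/\delta)\big).$$

Compared with [1, Theorem 1], the leading coefficient $\tau^2/\sqrt{\theta_*}$ becomes $\tau^{3/2}+\tau/\sqrt{\theta_*}$. The operator-norm bound also loses its factor $\sqrt{\log n}$.

## IV. Proofs of Theorems 1–3

We take $q=1$ and use four standard facts. In each, $g$ is a standard Gaussian vector and $x\ge1$. See [15] for the first three.

- **(F1)** An $\ell$-Lipschitz function of $g$ exceeds its mean by more than $\ell\sqrt{2x}$ with probability at most $e^{-x}$.
- **(F2)** With probability at least $1-2e^{-x}$, $|g^\intercal Mg-\operatorname{tr}M|\lesssim\sqrt x\|M\|_F+x\|M\|$ (Hanson–Wright).
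- **(F3)** The unit sphere of $\mathbf R^n$ has a 1/4-net of size at most $9^n$. If a function is a seminorm in each of two vector arguments, its supremum over unit vectors is at most twice its maximum over such nets.
- **(F4)** Let $Z_t$ be independent, centered Euclidean vectors with $|Z_t|\le B$. With probability at least $1-2e^{-x}$, $|\sum Z_t|\lesssim(x\sum\mathbb E|Z_t|^2)^{1/2}+Bx$ [16]. With the same probability, a convex $\ell$-Lipschitz function of $(Z_t)_t$ exceeds its mean by at most $C\ell B\sqrt x$ [17].

### A. Proof of Theorem 1

If $L<4\tau$, then $T\lesssim m\tau$, so $R\asymp\tau$ and the zero estimate suffices by (4). Assume $L\ge4\tau$. Then

$$\alpha\asymp\sqrt{\frac{n+\log(\tau/\delta)}T},\qquad \tau^2\alpha^2\le\varepsilon\le\tau .$$

If $k>L/2$, then $\|\Sigma^k\|\le\tau e^{-L/(2\tau)}\le\varepsilon$, and zero suffices again. So assume $k\le L/2$. All lags used by the algorithm then lie in

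$$\mathcal L=\{0,\dots,\lfloor\tau\rfloor\}\cup\{k,\dots,k+\lfloor\tau\rfloor\}\subset[0,L].$$

Call an event *likely* if it fails with probability at most $C\tau81^ne^{-m}$. We intersect a bounded number of likely events, so the total failure probability is at most δ when $C_1$ is large.

For a scalar sequence $g$ on a segment, write

$$\|g\|_b=\Big(\frac1L\sum_{t\in I_b}g_t^2\Big)^{1/2},\qquad\langle g\rangle=\frac1m\sum_b\|g\|_b .$$

For $t\in I_b$ and $t'\in I_{b'}$ with $|b-b'|\ge2$, (4) and $L\ge4\tau$ give

$$\|\mathbb Ex_tx_{t'}^\intercal\|\le\tau e^{-2L(|b-b'|-1)/\tau}\le\frac{\tau^2}L2^{-|b-b'|}\le\varepsilon2^{-|b-b'|}. \tag{6}$$

We first control the hidden trajectory.

**Lemma 1.** *Let $g$ be a centered Gaussian sequence on a segment, supported on at most $j$ fixed times in each block. Suppose $|\mathbb Eg_tg_{t'}|\le\beta2^{-|b-b'|}$ for all $t\in I_b$, $t'\in I_{b'}$. Then $\langle g^2\rangle\lesssim\beta\sqrt{j/L}$ with probability at least $1-e^{-m}$.*

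*Proof.* Define a norm by $\Upsilon(g)^2=\sum_b(j^{-1}\sum_{t\in I_b}g_t^4)^{1/2}$. Then $\mathbb E\Upsilon^2\le\sqrt3\beta m$ and $\Upsilon(g)^2\le\sum_b\max_{t\in I_b}g_t^2$.

Any selection of one time per block has a covariance matrix of norm at most $3\beta$. Hence Υ is $\sqrt{3\beta}$-Lipschitz in the underlying standard Gaussian vector. By (F1), $\Upsilon^2\lesssim\beta m$ with the stated probability. Finally, $\langle g^2\rangle=\sqrt{j/L}\,\Upsilon^2/m$. ∎

**Lemma 2.** *Let $X_{b,l}=L^{-1}\sum_{t\in I_b'}x_tx_{t+l}^\intercal$. It is likely that, on every segment, for all unit $a,u$ and all $l\in\mathcal L$,*

$$\frac1m\sum_b|a^\intercal(X_{b,l}-\Sigma^l)u|\lesssim\varepsilon,\qquad\langle(u^\intercal x)^2\rangle\lesssim\tau. \tag{7}$$

*Proof.* Fix $a,u,l$ and one sign per block. As $t$ ranges over $\bigcup_bI_b'$, write the sequences $(a^\intercal x_t)$ and $(u^\intercal x_{t+l})$ as $G_1g$ and $G_2g$. By (4), $\|G_i\|^2\le2\tau^2$ and $\|G_i\|_F^2\le mL\tau$.

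The signed sum of their products is $g^\intercal Mg$, where $\|M\|\le2\tau^2$ and $\|M\|_F^2\le2\tau^3mL$. Apply (F2) with $x=2m$. The deviation of the sum, divided by $mL$, is $\lesssim\varepsilon+\tau^2\alpha^2\lesssim\varepsilon$. A union bound over the $2^m$ sign choices, the lags and the nets proves the first claim.

For the second claim, apply Lemma 1 with $\beta=2\tau$ and $j=2L$ to each $u$ in a net. The bound extends to the sphere because $u\mapsto\langle(u^\intercal x)^2\rangle^{1/2}$ is a seminorm. ∎

We next describe the proxy noise. For a given segment, let $\mathcal F$ be generated by the entire trajectory $x$ and by the data and randomization of earlier segments. Drop the sign $\pm$, and set $D_t=(2/\rho)P_t$ and $f_t=x_t-\hat x_t$. Then

$$\xi_t:=y_t-x_t=(D_t-I)f_t+D_tv_t .$$

Given $\mathcal F$, the sequence ξ is a martingale difference sequence. It is also independent across blocks and across the two copies. Its one-step conditional covariance is

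$$(2/\rho-1)\operatorname{diag}\big(f_{t,i}^2+2(Q_v)_{ii}\big)+2Q_v .$$

Consequently the covariance of the whole sequence ξ, given $\mathcal F$, is dominated by the diagonal matrix with entries

$$V_{t,i}=\frac2\rho\big(\mathbb E[f_{t,i}^2\mid\mathcal F]+2\nu\big). \tag{8}$$

Write $V_i=(V_{t,i})_t$. We say that the proxies have *level* $S$ if $\max_i\langle V_i\rangle\le S$. Under (7), raw proxies have level $S_0$.

**Lemma 3.** *Suppose that (7) holds and the proxies have level $S$. Let $l$ range over at most $h\le\tau$ distinct lags in $\mathcal L$. Let $a_l,u$ be $\mathcal F$-measurable, with $\sum_l|a_l|^2\le1$ and $|u|=1$. Then, with conditional probability at least $1-e^{-m}$,*

$$\Big|\operatorname{median}_b\sum_la_l^\intercal(Y_{b,l}-\Sigma^l)u\Big|\lesssim\sqrt h\,\varepsilon+S\alpha .$$

*Proof.* Write the $b$th statistic as $\mu_b+N_b$, where $\mu_b=\sum_la_l^\intercal(X_{b,l}-\Sigma^l)u$. Since $\sum_l|a_l|\le\sqrt h$, the average of $|\mu_b|$ over blocks is $\lesssim\sqrt h\,\varepsilon$.

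Given $\mathcal F$, the $N_b$ are independent and centered. Each consists of terms linear in $\xi^+$, terms linear in $\xi^-$, and a bilinear term.

For one lag, the term $L^{-1}\sum_t(a_l^\intercal\xi_t^+)(u^\intercal x_{t+l})$ has conditional variance at most

$$\frac1{L^2}\sum_{t,i}a_{l,i}^2V_{t,i}(u^\intercal x_{t+l})^2\le\frac1L\Big(\sum_ia_{l,i}^2\|V_i\|_b\Big)\|(u^\intercal x)^2\|_b .$$

By Cauchy–Schwarz and (7), its standard deviation, averaged over blocks, is $\lesssim|a_l|\alpha\sqrt{S\tau}$. Summing over lags gives

$$\alpha\sqrt{hS\tau}\le\alpha(S+h\tau)\le S\alpha+\sqrt h\,\varepsilon .$$

The terms linear in $\xi^-$ are bounded in the same way.

Because the two copies are independent, the bilinear term has variance at most

$$\frac1{L^2}\sum_{l,i,j,t}a_{l,i}^2u_j^2V_{t,i}V_{t+l,j}\le\frac1L\Big(\sum_{l,i}a_{l,i}^2\|V_i\|_b\Big)\Big(\sum_ju_j^2\|V_j\|_b\Big).$$

Its average standard deviation is therefore at most $S\alpha$.

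Thus the average of $|\mu_b|+\operatorname{sd}(N_b\mid\mathcal F)$ is at most $r=C(\sqrt h\,\varepsilon+S\alpha)$. In at least $0.9m$ blocks this quantity is at most $10r$. In each such block, $|\mu_b+N_b|>110r$ has probability at most $0.01$ by Chebyshev's inequality. The median can exceed $110r$ in absolute value only if this happens in at least $0.4m$ of them. That has probability at most $2^m(0.01)^{0.4m}\le e^{-m}$. ∎

The next lemma is deterministic. Put

$$\mathbf x_t=[x_{t-1};\dots;x_{t-h}],\qquad\Gamma=\mathbb E\,\mathbf x_t\mathbf x_t^\intercal,\qquad B_l=\mathbb E\,\mathbf x_tx_{t+l}^\intercal,\qquad\Pi=UU^\intercal.$$

The lemma converts errors of size $h^2$ in Γ and $h^{3/2}$ in $B_l$ into an error of size $h$ in $\Sigma^k$.

**Lemma 4.** *If $\|\tilde\Gamma-\Gamma\|\le h^2$, then $U$ has at most $n$ columns. If also $\|\tilde B_l-\Pi B_l\|\le h^{3/2}$ for $l\in\{0,k\}$, then*

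$$\|K\|\le3/\sqrt h,\qquad\|\operatorname{Cov}(x_t-K\mathbf x_t)\|\le25h,\qquad\|K\tilde B_k-\Sigma^k\|\le19h, \tag{9}$$

*where the covariance is computed with $K$ held fixed.*

*Proof.* Write $\mathbf x_t=Gg$ and $x_t=Hg$ with $g$ standard Gaussian. By (1), $\operatorname{Cov}(x_t-A^jx_{t-j})\preceq jI$. This has two consequences.

First, approximate each $x_{t-j}$ by $A^{h-j}x_{t-h}$. This puts $G$ within operator distance $h$ of a matrix of rank at most $n$. Hence $\lambda_{n+1}(\Gamma)\le h^2$ and $\lambda_{n+1}(\tilde\Gamma)\le2h^2$, which proves the first claim.

Second, with $K_*=h^{-1}[A,\dots,A^h]$ we have

$$H=K_*G+W,\qquad\|K_*\|\le h^{-1/2},\qquad\|W\|\le h^{1/2}. \tag{10}$$

Let $E=\Gamma-\tilde\Gamma$ and $Z=I-G^\intercal\Phi G$. We have $\|\Phi\|\le1/(2h^2)$, $\Gamma\Phi=\Pi+E\Phi$, and $\Phi^{1/2}\Gamma\Phi^{1/2}\preceq\frac32I$. Therefore

$$\|\Gamma\Phi\|\le\tfrac32,\qquad\|\Phi G\|\le1/h,\qquad\|Z\|\le1.$$

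Also $\|\tilde\Gamma(I-\Pi)\|\le2h^2$, so $\|(I-\Pi)G\|^2\le3h^2$. The identities

$$GZ=(I-\Pi)G-E\Phi G,\qquad GZG^\intercal=\tilde\Gamma(I-\Pi)+E-\Pi E-E\Pi-E\Phi E$$

then give $\|GZ\|\le3h$ and $\|GZG^\intercal\|\le6h^2$.

Set $K_0=B_0^\intercal\Phi=K_*\Gamma\Phi+WG^\intercal\Phi$. Substituting (10) yields

$$\|K_0\|\le\tfrac52h^{-1/2},\qquad\|H-K_0G\|=\|HZ\|\le4\sqrt h,\qquad\|\Sigma^0-K_0B_0\|=\|HZH^\intercal\|\le13h .$$

Let $\Delta_l=\tilde B_l-\Pi B_l$, so that $K=K_0+\Delta_0^\intercal\Phi$. The first two bounds in (9) follow from $\|\Delta_0^\intercal\Phi\|\le\frac12h^{-1/2}$ and $\|\Delta_0^\intercal\Phi G\|\le\sqrt h$.

Finally, $K\Pi=K$ and $B_k=B_0(A^\intercal)^k$. Hence

$$\Sigma^k-K\tilde B_k=\big(\Sigma^0-K_0B_0-\Delta_0^\intercal K_0^\intercal\big)(A^\intercal)^k-K\Delta_k ,$$

which has norm at most $13h+3h+3h$. ∎

**Lemma 5.** *Let $h(S)\le h\le\tau$. It is likely that the regression with window $h$ satisfies (9) whenever (7) holds and its proxies have level $S$.*

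*Proof.* If all the medians in the definition of Med are within $r$ of $a^\intercal\Theta u$, then $\|\operatorname{Med}(\Theta_b)-\Theta\|\le4r$ by (F3).

Let $F(\omega)=\frac12\Sigma^0+\sum_{l=1}^{h-1}e^{\mathrm il\omega}\Sigma^l$. Apply Lemma 3 with $a_l=h^{-1/2}\cos(l\omega)a$ and with $a_l=h^{-1/2}\sin(l\omega)a$, halved at $l=0$. A union bound shows that, on a likely event,

$$\max_\omega\|\tilde F(\omega)-F(\omega)\|\lesssim h\varepsilon+\sqrt h\,S\alpha .$$

Step 1 of the regression returns exactly Γ when applied to $F$. The error in $\tilde\Lambda$ is the real part of a submatrix of a block circulant matrix, whose norm is the left side above. Thus $\|\tilde\Gamma-\Gamma\|\le h^2$ when $C_2$ is large.

By Lemma 4, $U$ then has at most $n$ columns. It is $\mathcal F$-measurable for the second segment. Apply Lemma 3 with the $a_l$ equal to the $h$ blocks of $Ua$, over at most $81^n$ pairs $(a,u)$. This gives

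$$\|\tilde B_l-\Pi B_l\|\le C(\sqrt h\,\varepsilon+S\alpha)\le h^{3/2}.$$

Lemma 4 now applies. ∎

**Lemma 6.** *It is likely that the proxies on segments 4 and 5 have level $S_1$.*

*Proof.* If $h_1>\tau$, the proxies are raw and $S_1=S_0$. Otherwise write $h=h_1$, so that $\varepsilon\le h\le\tau$. By Lemma 5 we may assume that the filter $K$ satisfies (9).

Let $r_t=x_t$ at the first $h$ times of each block, and $r_t=x_t-K\mathbf x_t$ at the other times. At the former times $f_t=r_t$. At the latter, $f_t=r_t-K[\xi_{t-1};\dots;\xi_{t-h}]$. Thus (8) gives

$$V_{t,i}\le\frac2\rho\Big(r_{t,i}^2+2\nu+\sum_{j,i'}K_{i,(j,i')}^2V_{t-j,i'}\Big),$$

where the sum is absent at the first $h$ times. We have $(2/\rho)\|K\|^2\le18/(\rho h)\le\frac12$. The triangle inequality for $\langle\cdot\rangle$ therefore yields

$$\max_i\langle V_i\rangle\lesssim\rho^{-1}\big(\nu+\max_i\langle r_i^2\rangle\big).$$

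It remains to show that $\langle r_i^2\rangle\lesssim h$ for every $i$. By Lemma 1, the first $h$ times of the blocks contribute at most $C\tau\sqrt{h/L}\le C\varepsilon\le Ch$.

For the other times we must account for the dependence between $K$ and $x$. Let $t_0$ be the last time of segment 2. Let $x^\circ$ solve (1) from time $t_0$ with the same innovations, but from an independent stationary state. Then $x^\circ$ is stationary and independent of $K$.

By (F1), it is likely that $|x_{t_0}-x_{t_0}^\circ|^2\lesssim\tau m$. Since segment 3 is discarded, on segments 4 and 5 we then have

$$|x_t-x_t^\circ|^2\lesssim\tau m\,e^{-4mL/\tau}\le\tau^2/L\le h .$$

Now $r_{t,i}=\sum_{j=0}^hc_j^\intercal x_{t-j}$, where $\sum_j|c_j|\le1+\sqrt h\|K\|\le4$ and all the times lie in one block. Replacing $x$ by $x^\circ$ therefore changes $r_{t,i}$ by $O(\sqrt h)$.

Given $K$, the resulting sequence is centered Gaussian, with variances at most $25h$. By (6), it satisfies the hypothesis of Lemma 1 with $\beta=50h$. That lemma and a union bound over $i$ finish the proof. ∎

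*Completion of the proof.* Let $\Psi(x)=\min(x,x^{2/3})$, which is increasing and subadditive. In each branch of Stage 2 the error is

$$\lesssim\min\{\tau,\ \varepsilon+\Psi(S_1\alpha)\}.$$

In the first branch this is Lemma 3 with $h=1$. In the second it is Lemma 5. In the third it follows from $\|\Sigma^k\|\le\tau<h(S_1)$.

It remains to show that $\Psi(S_1\alpha)\lesssim\varepsilon+\Psi(s\alpha)$. If $\rho\tau\le1$, then $S_1\le C_3s$ and we are done.

If $\rho\tau>1$, then $s=(\nu+1/\rho)/\rho$. Put $\zeta=\alpha^2/\rho^2$. Since $\alpha^2\le1/\tau<\rho$, we have $\zeta\le1/\rho$ and $\zeta\le\tau^2\alpha^2\le\varepsilon\le\tau$. Using $\nu^{2/3}\zeta^{1/3}\le\nu+1/\rho$, we obtain

$$h_1\lesssim\nu+1/\rho+\varepsilon+\tau^{2/3}\zeta^{1/3}.$$

Hence $S_1\alpha\lesssim s\alpha+\varepsilon\zeta^{1/2}+\tau^{2/3}\zeta^{5/6}$, and

$$\Psi(S_1\alpha)\lesssim\Psi(s\alpha)+\varepsilon^{2/3}\zeta^{1/3}+\tau^{4/9}\zeta^{5/9}\le\Psi(s\alpha)+\varepsilon+\sqrt{\tau\zeta}\le\Psi(s\alpha)+2\varepsilon .$$

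This proves Theorem 1. ∎

### B. Proof of Theorem 2

Let $d=n+\log(1/\delta)$ and $n'=\lfloor n/3\rfloor-1\ge n/8$. Choose a 1/2-separated set $\mathcal U$ of $M\ge e^{cn}$ unit vectors in $\mathbf R^{n'}$. We construct laws $\mathbb P_u$, for $u\in\mathcal U\cup\{0\}$, whose targets are pairwise at distance at least $2r$.

Suppose an estimator has error below $r$ with probability at least $1-\delta$ under each law. The success events are disjoint, so for some $u\in\mathcal U$ the success event has $\mathbb P_0$-probability at most $\delta/M$. By data processing,

$$\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\ge(1-\delta)\log(M/\delta)-\log2\gtrsim d .$$

It therefore suffices to keep all these divergences below a small multiple of $d$.

We use the following consequence of the inequality $x-\log(1+x)\le x^2$ for $|x|\le\frac12$. If $\Xi\succ0$ and $-\Xi/2\preceq\Delta\preceq\Xi/2$, then

$$\mathrm{KL}\big(\mathcal N(0,\Xi+\Delta)\,\|\,\mathcal N(0,\Xi)\big)\le\tfrac12\operatorname{tr}(\Xi^{-1}\Delta\Xi^{-1}\Delta). \tag{11}$$

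**The cost of memory.** Let $a=1-3/(2\tau)$ and $0<\epsilon\le1/(8\tau)$. Embed $u$ in the first $n'$ coordinates, and take

$$Q_w=I,\qquad A_u=aI+\epsilon(ue_n^\intercal+e_nu^\intercal).$$

Then $\Sigma^k=f(A_u)$, where $f(x)=x^k/(1-x^2)$. The part of $\Sigma^ke_n$ orthogonal to $e_n$ is $\frac12(f(a+\epsilon)-f(a-\epsilon))u$. On $[a-\epsilon,a+\epsilon]$ we have $f'\gtrsim\tau^2$, so the targets are separated by $c\epsilon\tau^2$.

Reveal the full trajectory, which can only increase the divergence. By (11), the initial state contributes $O(\epsilon^2\tau^2)$. Each transition contributes $\frac12\mathbb E|(A_u-A_0)x_t|^2\le\epsilon^2\tau$. Taking $\epsilon=c\min\{1/\tau,\sqrt{d/(T\tau)}\}$ gives the lower bound

$$c\min\{\tau,\ \tau^{3/2}\sqrt{d/T}\}. \tag{12}$$

**The cost of sampling and noise.** We hide a weak signal behind a strong rotating component. Group the coordinates into triples indexed by $a=0,\dots,n'$. Any leftover coordinates are independent white noise, with the same law under all hypotheses.

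In triple $a$, let $e^{(a)}=(1,1,1)/\sqrt3$. Fix $h\in[2,\tau]$. Let $A$ act on $e^{(a)}$ as multiplication by $\beta=1-1/h$. On the orthogonal plane, let it act as $(1-1/\tau)O_a$, where $O_a$ is rotation by an angle $\phi_a$.

The angles are independent, uniform on the circle, and revealed to the estimator. They are part of the law $\mathbb P_u$. A failure probability above δ under this law implies the same for some fixed angles.

For $0<\epsilon\le1/4$ and $\bar u=\sum_{a\ge1}u_ae^{(a)}$, take

$$Q_w=\tfrac12I+\epsilon\big(\bar u\,e^{(0)\intercal}+e^{(0)}\bar u^\intercal\big).$$

The part of $\Sigma^ke^{(0)}$ orthogonal to $e^{(0)}$ is $\epsilon\beta^k(1-\beta^2)^{-1}\bar u$. For every value of the angles, the targets are therefore separated by $\epsilon h/8$.

Condition on the masks and angles. Let $J_a$ be the inverse covariance matrix of the observed entries of triple $a$ when $u=0$, padded with zeros to size $3T\times3T$. As functions of the masks and angles, the $J_a$ are iid.

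**Lemma 7.** $\|\mathbb EJ_a\|\lesssim1/s$.

*Proof.* Drop the index $a$, and put $h_0=\min(\tau,1/\rho)$. If $\nu>0$, the additive noise gives $\mathbb EJ\preceq(\rho/\nu)I$. Since $J$ decreases in ν, it suffices to prove that $\mathbb EJ\preceq C(\rho/h_0)I$ when $\nu=0$.

For a finitely supported path $\psi:\mathbf Z\to\mathbf R^3$, let $\mathcal E(\psi)=\sum_t|\psi_{t+1}-A\psi_t|^2$. If ψ agrees with a vector $y$ at the observed sites, then

$$y^\intercal Jy\le2\mathcal E(\psi). \tag{13}$$

Indeed, the left side is the least squared norm of a standardized innovation sequence that produces those observed values.

For an observed site $o=(t,i)$, let $\ell_1\le\ell_2$ be the time distances to the two nearest other observed sites of the triple. They are infinite if such sites do not exist. Let $\bar\ell_j$ be $\ell_j$ clipped to $[1,h_0]$. We construct a path $\psi^o$ that equals 1 at $o$, vanishes at the other observed sites, and satisfies

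$$\mathbb E_\phi\,\mathcal E(\psi^o)\lesssim(\bar\ell_1\bar\ell_2)^{-1/2}. \tag{14}$$

If $\ell_2=0$, take the indicator of $o$, whose energy is at most 2. Otherwise use a path of the form

$$\psi_{t'}=(1-|t'-t|/r)_+\,O^{t'-t}\chi ,$$

where χ lies in the rotating plane and $1\le r\le\tau$. Its energy has at most $4r$ nonzero terms, each at most $4|\chi|^2/r^2$. So $\mathcal E(\psi)\le16|\chi|^2/r$.

Let $\pi_i$ be the projection of the $i$th coordinate vector on that plane, so that $|\pi_i|^2=2/3$. There are two choices.

- If $\ell_1\ge1$, take $r=\bar\ell_1$ and $\chi=\frac32\pi_i$. The energy is $O(1/\bar\ell_1)$.
- If a nearest site $(t',i')$ exists, take $r=\bar\ell_2$. Choose χ with $\pi_i^\intercal\chi=1$ and $\pi_{i'}^\intercal O^{t'-t}\chi=0$. The energy is $O(1/(\bar\ell_2\sin^2\varphi))$, where φ is the angle between $\pi_i$ and $O^{t-t'}\pi_{i'}$.

If $\ell_1=\infty$, the first choice gives (14). If $\ell_1=0$, the second does, because $\sin^2\varphi=3/4$. In the remaining case φ is uniform, and we use the better of the two choices. Then (14) follows from

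$$\mathbb E\min\Big\{\frac1{\bar\ell_1},\frac1{\bar\ell_2\sin^2\varphi}\Big\}\le\mathbb E\frac2{\bar\ell_1+\bar\ell_2\sin^2\varphi}=\frac2{\sqrt{\bar\ell_1(\bar\ell_1+\bar\ell_2)}} .$$

For $x\ge1$, at most $9x$ sites lie within time distance $x$ of $o$. Since $\rho\le1/h_0$, it follows that $\mathbb P(\bar\ell_j\le x)\le(9x/h_0)^j$ for all $x>0$. Hölder's inequality gives

$$\mathbb E(\bar\ell_1\bar\ell_2)^{-1/2}\le\big(\mathbb E\bar\ell_1^{-3/4}\big)^{2/3}\big(\mathbb E\bar\ell_2^{-3/2}\big)^{1/3}\lesssim1/h_0 .$$

The path $\psi^o$ is nonzero at time $t'$ only if $t'=t$ or $|t'-t|<\ell_2$. So at most seven paths are nonzero at any one time: three from sites at that time, and two from each side. Applying (13) to $\sum_oy_o\psi^o$ gives

$$y^\intercal Jy\le28\sum_{o\text{ observed}}y_o^2\,\mathcal E(\psi^o).$$

Each site is observed with probability ρ, independently of its $\ell_1,\ell_2$. Taking expectations proves the lemma. ∎

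Passing from $0$ to $u$ changes only the cross-covariances between triple 0 and the other triples. For triple $a$ the change is

$$\epsilon u_a\,G\otimes e^{(a)}e^{(0)\intercal},\qquad G_{tt'}=\frac{\beta^{|t-t'|}}{1-\beta^2},\qquad\|G\|_F^2\le2Th^3 .$$

The relative perturbation of $Q_w$ is at most $2\epsilon\le1/2$. The same then holds for the covariance of the observations, so (11) applies conditionally on the masks and angles. Averaging over them, and using the independence of $J_a$ and $J_0$, we get

$$\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le\epsilon^2\|\mathbb EJ_0\|^2\|G\|_F^2\lesssim\epsilon^2Th^3/s^2 .$$

Let $\eta=s\sqrt{d/T}$ and $\epsilon=c\min(1,\eta h^{-3/2})$. This gives the lower bound $c\min(h,\eta/\sqrt h)$. Choose $h$ to be the point of $[2,\tau]$ nearest to $\eta^{2/3}$. The bound becomes

$$c\min\{\tau,\ \eta,\ \eta^{2/3}\}. \tag{15}$$

The larger of (12) and (15) is at least a constant multiple of $R(d)$. ∎

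### C. Proof of Theorem 3

Put $\tilde x_t=x_t+v_t$, $\Lambda=\mathbb E\tilde x_t\tilde x_{t+k}^\intercal$, $\lambda=\tau+\nu$ and $\lambda'=2\tau^2+\nu$. Define

$$(\Omega_t)_{ij}=p_{t,i}p_{t+k,j}/\theta(k)_{ij}-1.$$

These entries are centered. Their absolute values and second moments are at most $1/\theta_*$.

For $k\ge1$, split the times into two classes by the parity of $\lfloor t/k\rfloor$. Within each class the $\Omega_t$ are independent. For $k=0$ one class suffices. With $\circ$ the entrywise product,

$$\hat\Sigma^k-\Sigma^k=\frac1N\sum_t\Omega_t\circ\Lambda+\frac1N\sum_t(\mathbf 1\mathbf 1^\intercal+\Omega_t)\circ(\tilde x_t\tilde x_{t+k}^\intercal-\Lambda). \tag{16}$$

For each of the two norms, let $d$ be the corresponding argument of γ in the theorem.

Apply the first part of (F4) to the first sum, class by class. For the maximum norm, do this entrywise. For the operator norm, do it in Frobenius norm, using $\|\Lambda\|_F\le\sqrt n\lambda$. In either case this term is

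$$\lesssim\lambda\Big(\sqrt{\frac d{N\theta_*}}+\frac d{N\theta_*}\Big)$$

with probability at least $1-\delta/4$.

For the second sum, fix unit vectors $a,u$ and write $\tilde x_t=G_tg$. By (4), $\|G_t\|^2\le\lambda$, and the matrix obtained by stacking the $G_t$ has squared norm at most $\lambda'$. Let $Z_t=\Omega_t\circ au^\intercal$. Both $\|Z_t\|_F$ and $\mathbb E\|Z_t\|_F^2$ are at most $1/\theta_*$.

Given the multipliers, the second term of (16), tested against $a$ and $u$, equals $(g^\intercal Mg-\operatorname{tr}M)/N$, where

$$M=\sum_tG_t^\intercal au^\intercal G_{t+k}+\sum_tG_t^\intercal Z_tG_{t+k},\qquad\|M\|\le2\lambda'/\theta_* .$$

The first sum in $M$ has squared Frobenius norm

$$\sum_{t,t'}(a^\intercal G_tG_{t'}^\intercal a)(u^\intercal G_{t+k}G_{t'+k}^\intercal u)\le N(\lambda^2+2\tau^3).$$

On each class, the Frobenius norm of the second sum is a convex $\lambda'$-Lipschitz function of $(Z_t)_t$. Its mean square is at most $N\lambda^2/\theta_*$. By (F4), with probability at least $1-4e^{-x}$,

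$$\|M\|_F\lesssim\sqrt N\big(\tau^{3/2}+\lambda/\sqrt{\theta_*}\big)+\lambda'\sqrt x/\theta_* .$$

By (F2), the tested term is then $\lesssim\gamma(x)$ with probability at least $1-6e^{-x}$. Take $x=Cd$. A union bound over pairs of coordinate vectors gives the maximum-norm bound. A union bound over the nets of (F3) gives the operator-norm bound. ∎

## V. Examples

### A. Three Regimes

Suppose $s\ge q\tau^2$. This holds for rare sampling, $\rho\le1/\tau$, and for strong noise, $\nu\ge\rho q\tau^2$. With $T_*=ds^2/q^2$, the rate (3) becomes

$$R(d)\asymp\begin{cases}q\tau,&T\le T_*/\tau^3,\\ q\,(T_*/T)^{1/3},&T_*/\tau^3\le T\le T_*,\\ q\,(T_*/T)^{1/2},&T\ge T_*.\end{cases}$$

The cube-root regime thus spans a factor $\tau^3$ in the horizon. In it, the hard instances of Section IV-B have a signal with memory $h\asymp(T_*/T)^{1/3}$. This is also the order of the regression window in Stage 2.

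### B. Sensors That Never Report Together

Fix $n\ge2$ and δ. Let $q=1$, $\nu=0$, $\rho_i=1/\tau$ and $T=\lceil\tau^{3/2}\rceil$, and let $\tau\to\infty$. Take

$$A=(1-1/\tau)I,\qquad Q_w=\tfrac12(e_1+e_2)(e_1+e_2)^\intercal .$$

Then $\Sigma^0_{12}\ge\tau/4$. The probability that sensors 1 and 2 ever report at the same time is at most $T\rho^2\to0$. Hence $\hat\Sigma^0_{12}=0$ with probability tending to one, and the estimator of [1] has error at least $\tau/4$.

By Theorem 1, the error of $\tilde\Sigma^0$ is $O(\tau^{5/6}\log^{1/3}\tau)$, uniformly over $\mathcal M$. No sharper analysis of the reweighted sample covariance could therefore give Theorem 1.

## VI. Conclusion

For independently sampled stationary VAR processes with $n\ge6$ and $2\le\tau\le e^n/\delta$, the minimax operator-norm error of covariance estimation at lags zero and one is given by (3). The number of simultaneous reports, ρ²T, is not a fundamental limit. Information can be pooled across lags even when the transition matrix is unknown and dense.

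We leave open whether the rate can be attained in time polynomial in $n$ and without knowledge of τ and $q$. The exact rate under general multiplicative noise is also open.
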